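# Inventory Planning and Advertising under Arbitrary Independent Clicks: A Factor-Two Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advertising one product changes the demand and returns of a retailer's other products, and with them the safety stock it must hold. Zhang et al. (2026) show that choosing inventory and advertising jointly is a supermodular maximization problem when clicks are independent and normal. We determine what can be computed for other click distributions. Our main result is that the optimal newsvendor cost of a sum of arbitrary independent demands is within a universal factor of an explicit submodular function. The factor is at most 48, and it tends to 2 as the service level tends to 0 or 1. One minimum cut therefore yields a plan that earns at least what any plan would earn if its inventory mismatch cost were multiplied by essentially this factor. The limit 2 is optimal, because every smaller factor is NP-hard. We also show that, among click distributions with finite variance, exact optimization is tractable only for log-concave ones unless P = NP. With dependent clicks, no finite factor is attainable in polynomial time.

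## 1. Introduction

A retailer planning a short season must decide which products to advertise and how much of each to stock. A campaign earns a margin, net of returns and click fees. It also adds noise to the demand of every product that it affects. The mismatch cost of that noise, meaning the expected cost of overstock and shortage, ties the advertising decisions together.

Zhang et al. (2026) introduce this problem. For independent normal clicks and errors, mismatch cost is a sum of square roots, and they show that profit is supermodular in the advertising decision. For distributions estimated from data they turn to mixed-integer programs, which carry no polynomial bound on solution time. Click counts, however, are integer-valued and often skewed, and every empirical distribution is discrete. We therefore ask two questions:

(a) For which click distributions can the joint problem be solved efficiently?

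(b) For the others, how much profit must an efficient method give up?

To answer the second question, we call a plan *$\Gamma$-approximate* if it earns as much as the best plan would earn with its mismatch cost multiplied by $\Gamma$. Such a plan loses at most $\Gamma-1$ times the mismatch cost of an optimal plan, however large the advertising margins are.

We make four contributions.

1. *Structure.* For arbitrary independent demands with finite means, we construct a submodular function within a factor $\Lambda\le48$ of the optimal newsvendor cost. At extreme service levels $\Lambda$ tends to 2, and no submodular function does better (Theorem 2).

2. *Computation.* One minimum cut gives a $(1+\epsilon)\Lambda$-approximate plan for every spillover matrix, with entries of either sign (Theorem 3). The method needs only one-dimensional distributions and can be run directly on empirical marginals (Corollary 1).

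3. *Tightness.* Finding a $(2-\epsilon)$-approximate plan is NP-hard, even at extreme service levels (Theorem 4). The approximation threshold in that regime is thus exactly 2. Without independence, every finite factor is NP-hard (Proposition 1).

4. *Exact solvability.* Every fixed click distribution with finite variance that is not log-concave makes the problem NP-hard to solve within an error proportional to the number of products (Theorem 1). The known sufficient condition for supermodularity is therefore also necessary.

### 1.1 Related Work

Our results connect three lines of research.

The first concerns risk pooling and market selection. The square-root cost of normal demand (Eppen 1979) underlies location–inventory algorithms (Shen et al. 2003), the selective newsvendor (Taaffe et al. 2008), and Proposition 1 of Zhang et al. (2026). Geunes et al. (2011) approximate market-choice problems by counting forgone revenue as a cost, so their factor also multiplies that revenue. We keep the revenue exact, as in the Lagrangian-multiplier-preserving guarantees of Jain and Vazirani (2001).

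The second concerns newsvendor games. Özen et al. (2011) give independent demands for which the pooled cost is submodular and others for which it is not. The closest result is by Chen et al. (2019), who prove submodularity for independent continuous log-concave demands. Part (i) of our Theorem 1 is a direct application of their theorem. To our knowledge, the converse and the distribution-free approximation are new.

The third concerns tails of independent sums. Our upper bound is a truncated form of the Bernstein approximation (Nemirovski and Shapiro 2006; Ahmadi-Javid 2012). Treating rare large values separately follows Kleinberg et al. (2000). Latała (1997) and Hitczenko and Montgomery-Smith (2001) estimate moments and tails of such sums up to constants. An entropy budget for independent signals like the one in our proof appears in He et al. (2022). What we add is submodularity and the sharp limiting constant.

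### 1.2 Notation

We write $[N]=\{1,\dots,N\}$ and $z^+=\max\{z,0\}$, and logarithms are natural. A distribution is log-concave if it is a point mass or has a log-concave density. The type-1 Wasserstein distance between the laws of $X$ and $X'$ is $\Delta(X,X')$. We identify a binary vector with its support.

## 2. Inventory Planning and Advertising Problem

We use the model of Zhang et al. (2026). The retailer chooses inventories $x\in\mathbb R^N$ and campaigns $y\in\{0,1\}^N$. If campaign $m$ runs, it receives $\xi_m$ clicks at a fee of $k_m$ each. Each click adds $\underline b_{nm}$ to the net demand of product $n$ and $b_{nm}$ to its returns. Total demand is
$$
D_n(y)=X_{n0}+\sum_{m\in[N]}y_mX_{nm},\qquad X_{nm}=\beta_{nm}\xi_m,\qquad \beta_{nm}=\underline b_{nm}+b_{nm}.
$$
Here $X_{n0}$ collects the covariate effects and both error terms. We omit the constraint $x\ge0$, since replacing $x$ by $x^+$ never hurts when demand is nonnegative.

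**Assumption 1.** For each $n$, the variables $X_{n0},\xi_1,\dots,\xi_N$ are mutually independent and integrable.

The errors may be dependent across products, and between net demand and returns.

Product $n$ has price $p_n$, procurement cost $c_n$, holding cost $h_n$, backorder penalty $\alpha_n>c_n$, and return fee $\gamma_n$. Returns are refunded in full. Put
$$
\omega_n=h_n+\alpha_n,\qquad a_n=\frac{h_n+c_n}{h_n+\alpha_n},\qquad \ell_a(x,d)=a(x-d)+(d-x)^+,
$$
so that $1-a_n$ is the service level. Procurement, holding and backorder costs add up to $c_nD_n+\omega_n\ell_{a_n}(x_n,D_n)$. Up to a constant, expected profit is therefore
$$
J(x,y)=w^\top y-\sum_n\omega_n\,\mathbb E\,\ell_{a_n}(x_n,D_n(y)),
$$
where the margin of campaign $m$ is
$$
w_m=\mathbb E\xi_m\Big(\sum_n\big[(p_n-c_n)\underline b_{nm}-(c_n+\gamma_n)b_{nm}\big]-k_m\Big).
$$
Let $\rho_a(W)=\min_x\mathbb E\,\ell_a(x,W)$. Optimizing over inventory leaves
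$$
V(y)=w^\top y-C(y),\qquad C(y)=\sum_n\omega_n\,\rho_{a_n}(D_n(y)).
$$

**Definition 1.** A plan $(\hat x,\hat y)$ is *$\Gamma$-approximate with tolerance $\epsilon$* if
$$
J(\hat x,\hat y)\ge\max_y\{w^\top y-\Gamma C(y)\}-\epsilon.
$$

Money can be rescaled, so our hardness results for a factor $\Gamma$ hold for every fixed tolerance.

## 3. Preliminaries

The quantity $\kappa_a(W):=\rho_a(W)/a$ is the conditional value-at-risk of $W$ minus its mean. It has the standard representation (Shapiro et al. 2009, Chapter 6)
$$
\kappa_a(W)=\max\{\operatorname{Cov}(W,R):\ 0\le R\le1/a,\ \mathbb ER=1\}.\tag{1}
$$
The cost $\rho_a$ is invariant under shifts and 1-Lipschitz in $\Delta$. Since $\ell_a(x,d)=\ell_{1-a}(-x,-d)$, changing signs reduces a product with $a_n>1/2$ to one with $a_n<1/2$.

### 3.1 Dependent Clicks

The estimate-then-optimize model of Zhang et al. (2026) uses the joint empirical distribution of clicks, under which Assumption 1 generally fails. In that generality no guarantee is available.

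**Proposition 1.** *If the joint click distribution is given as a list of equally likely scenarios, then finding a $\Gamma$-approximate plan is NP-hard for every finite $\Gamma$.*

All proofs are in the E-Companion. Assumption 1 is in force from now on.

### 3.2 Limits of Exact Optimization

**Theorem 1 (Dichotomy).** *Fix a law $\mu$ with finite mean and a law $\nu$ with positive mean and finite, positive variance. Consider the instances in which every $\xi_m$ has law $\nu$ and every $X_{n0}$ has law $\mu$ up to a shift.*

*(i) If $\mu$ and $\nu$ are log-concave, then $V$ is supermodular in every instance and can be maximized with polynomially many evaluations.*

*(ii) Otherwise $V$ is not always supermodular, and for some $c>0$ it is NP-hard to find $y$ with $V(y)\ge\max V-cN$. This holds with nonnegative spillovers, boundedly many nonzero entries in each row and column of $\beta$, and parameters from a fixed finite set.*

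Part (ii) covers Poisson, negative binomial and lognormal clicks, and every nondegenerate empirical marginal. The hard instances are easy to evaluate, because each cost term involves boundedly many campaigns.

Finite variance cannot be dropped. Symmetric stable laws of index $s\in(1,2)$ give costs proportional to $(\text{const}+\sum_m|\beta_{nm}|^sy_m)^{1/s}$, which are submodular.

## 4. Shared-Buffer Model

We now build a tractable model for all independent distributions. Each source of demand receives its own allowance of stock, and all sources share one buffer of scale $t$.

Fix $a\in(0,1/2]$ and put $L=\log(1/a)$. For an integrable $X$ and $t>0$, let $\lambda=\lambda(X,t)$ solve
$$
\mathbb E\min\{1/a,\ e^{(X-\lambda)/t}\}=1.\tag{2}
$$
The left side falls continuously from $1/a$ to $0$, strictly so once it is below $1/a$. The root therefore exists and is unique. Define
$$
\psi(X,t)=a(\lambda-\mathbb EX)+\mathbb E(X-\lambda-tL)^+.
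$$
For a finite family $(X_j)$ of independent integrable variables and an index set $A$, let $W_A=\sum_{j\in A}X_j$ and
$$
g_a(A)=\inf_{t>0}\Big\{aLt+\sum_{j\in A}\psi(X_j,t)\Big\}.\tag{3}
$$

**Proposition 2.**

*(i) The function $\psi(X,t)$ is nonincreasing in $t$ and lies in $[0,\rho_a(X)]$. The function $g_a$ is nondecreasing and submodular.*

*(ii) The stock level $x_A(t)=\sum_{j\in A}\lambda(X_j,t)+(L-1)t$ satisfies*
$$
\mathbb E\,\ell_a(x_A(t),W_A)\le aLt+\sum_{j\in A}\psi(X_j,t).
$$
*In particular, $\rho_a(W_A)\le g_a(A)$.*

Part (ii) replaces the normal safety-stock formula and requires no convolution. Part (i) expresses pooling: a larger buffer makes every additional campaign cheaper.

### 4.1 Performance Guarantee

Let $\Lambda(a)$ be the smallest constant such that $g_a(A)\le\Lambda(a)\rho_a(W_A)$ for every finite independent family and every $A$.

**Theorem 2 (Approximate Submodularity).**

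*(i) For every $a\in(0,1/2]$, we have $\Lambda(a)\le24/(1-a)\le48$.*

*(ii) As $a\to0$, we have $\Lambda(a)\le2+O\big((\log L/L)^{1/3}\big)$.*

*(iii) Let $\Gamma<2$. For all sufficiently small $a$, there are independent Bernoulli variables for which no submodular $f$ satisfies $\rho_a(W_A)\le f(A)\le\Gamma\rho_a(W_A)$ for all $A$.*

*Hence $\Lambda(a)\to2$ as $a\to0$.*

The constant 2 comes from a knapsack problem. A stock-out of probability $a$ can be assembled from surges of individual sources whose log-probabilities add up to at least $-L$. The true cost behaves like the integer optimum of this knapsack, and $g_a$ behaves like its linear relaxation. The proof makes this precise uniformly in the number of sources and in their tails.

Theorem 2 also applies to cost sharing. The Shapley shares of $g_a/\Lambda(a)$ never rise as a coalition grows (Sprumont 1990). In every newsvendor game with independent demands, they recover between $1/\Lambda(a)$ and all of each coalition's cost.

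### 4.2 Tractable Approximation

Let $\bar\Lambda=\max_n\Lambda(\min\{a_n,1-a_n\})$.

**Theorem 3.** *Suppose that all data are rational and that each $X_{n0}$ and $\xi_m$ is given by a finite list of values and probabilities. For every $\epsilon\in(0,1)$, a $(1+\epsilon)\bar\Lambda$-approximate plan with tolerance $\epsilon$ can be found by one minimum cut, in time polynomial in the input length and $1/\epsilon$.*

The guarantee transfers from a fitted model to the true one, which need not be discrete.

**Corollary 1 (Estimated Marginals).** *Apply Theorem 3 to a fitted model with margins $\hat w$ and independent summands $\hat X_{nj}$, and let*
$$
\mathcal E=\|w-\hat w\|_1+\sum_n\omega_n\sum_{j=0}^N\Delta(X_{nj},\hat X_{nj}).
$$
*With $\Gamma=(1+\epsilon)\bar\Lambda$, the resulting plan is $\Gamma$-approximate for the true model with tolerance $\epsilon+(\Gamma+1)\mathcal E$.*

Only one-dimensional distances enter $\mathcal E$. If past campaign choices were independent of the clicks, the law of $\xi_m$ can be estimated from the weeks in which campaign $m$ ran. The unrecorded clicks of inactive campaigns are not needed.

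### 4.3 Optimality of the Factor Two

**Theorem 4.** *For every $\epsilon\in(0,1)$ and $a_0>0$, finding a $(2-\epsilon)$-approximate plan is NP-hard on instances with all $a_n\le a_0$. This holds with independent, identically distributed Bernoulli clicks, spillovers in $\{0,1\}$, and two fixed service levels.*

Theorems 2–4 identify the threshold. For every $\epsilon>0$, at sufficiently high service levels, the factor $2+\epsilon$ is attainable in polynomial time and the factor $2-\epsilon$ is not, unless P = NP.

## 5. Concluding Remarks

The joint problem has three regimes. Independent log-concave clicks allow exact optimization. Arbitrary independent clicks allow a constant factor, with threshold 2 at extreme service levels. Arbitrarily dependent clicks allow no finite factor.

We have not determined the threshold at intermediate service levels. The bound in Theorem 2(ii) converges slowly, and the constant 48 is not optimized. We conjecture that some submodular function achieves the factor 2 at every service level. This holds at $a=1/2$: if $W_A'$ is an independent copy of $W_A$ and $\chi_j$ is the characteristic function of $X_j$, then
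$$
\tfrac12\mathbb E|W_A-W_A'|=\frac1\pi\int_0^\infty\Big(1-\prod_{j\in A}|\chi_j(s)|^2\Big)\frac{ds}{s^2}
$$
is submodular and lies between $\rho_{1/2}(W_A)$ and $2\rho_{1/2}(W_A)$.

Our algorithm does not handle a limit on the number of campaigns, and we have not tested it on data.

---

# E-Companion

## EC.1 Proofs for Propositions and Theorems

Our reductions specify $\omega_n$, $a_n$, $\beta\ge0$ and $w$ directly. To realize them in the model, take $h_n=c_n=a_n\omega_n/2$, $\alpha_n=\omega_n-h_n$ and $b_{nm}=0$. With large prices, the fee $k_m$ sets the margin of any campaign with a nonzero column of $\beta$.

Each campaign and each cost term in a construction is carried by its own product, and all unspecified entries of $\beta$ are zero. Campaigns with a zero column have negative margins and can be ignored.

### EC.1.1 Proof of Proposition 1

We reduce from Exact Cover (Karp 1972), with sets $T_1,\dots,T_M\subseteq[I]$. Use $2I$ scenarios $(i,\pm)$, in which
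$$
\xi_m=1\pm\mathbf 1\{i\in T_m\}\quad(m\in[M]),\qquad \xi_0=1\mp1.
$$
One product has demand $\sum_{m=0}^My_m\xi_m$, with $a=1/2$ and $\omega=4I$. Let $w_0=1$ and let the other margins be zero. Demand is symmetric about its mean, so
$$
C(y)=2\sum_{i\in[I]}\Big|\sum_{m\in[M]}y_m\mathbf 1\{i\in T_m\}-y_0\Big|.
$$
If an exact cover exists, then $\max_y\{w^\top y-\Gamma C(y)\}=1$ for every $\Gamma\ge1$. Conversely, $V(y)>0$ forces $y_0=1$ and $C(y)=0$, so $y$ is an exact cover. ∎

### EC.1.2 Proof of Theorem 1

**Part (i).** Chen et al. (2019) prove that $A\mapsto\rho_a(W_A)$ is submodular when the summands are independent and have log-concave densities. Any restriction on their supports is removed by truncating, shifting and using continuity in $\Delta$. Apply this to $X_{n0},\dots,X_{nN}$, drop constant summands, and sum over $n$. Submodular minimization needs polynomially many evaluations (Iwata et al. 2001).

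**Part (ii).** Let $\varepsilon\sim\mu$ and $\xi_0,\xi_1,\ldots\sim\nu$ be independent. Log-concavity is preserved by affine maps and weak limits (Saumard and Wellner 2014). Hence $Z=\varepsilon+b\xi_0$ is not log-concave for some integer $b\ge0$. Indeed, take $b=0$ if $\mu$ is not log-concave, and otherwise take $b$ large, since $Z/b\to\xi_0$.

We claim that for some rational $a\in(0,1)$ and integers $K\ge1$ and $k\ge0$, the sequence
$$
\phi(j)=\rho_a\big(Z+(\xi_1+\dots+\xi_j)/K\big)
$$
satisfies $\delta_2:=\phi(k+2)-2\phi(k+1)+\phi(k)>0$.

Suppose instead that all these sequences are concave. Take $j=\lfloor tK^2/\operatorname{Var}\xi_1\rfloor$ and let $K\to\infty$. The central limit theorem holds in $\Delta$, because second moments are bounded. So
$$
F(t)=\rho_a(Z+\sqrt t\,Z_0)
$$
is concave in $t>0$ for every rational $a$, where $Z_0$ is an independent standard normal variable.

Let $f_t$ be the density of $Z+\sqrt tZ_0$, which is smooth and positive, and let $q_t$ be its $(1-a)$-quantile. The function $u(t,x)=\mathbb E(Z+\sqrt tZ_0-x)^+$ satisfies $u_{xx}=f_t$ and $u_t=f_t/2$. We have
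$$
F(t)=a(q_t-\mathbb EZ)+u(t,q_t),\qquad u_x(t,q_t)=-a.
$$
Differentiating gives $F'(t)=f_t(q_t)/2$ and $dq_t/dt=-f_t'(q_t)/(2f_t(q_t))$. Therefore
$$
F''(t)=\tfrac14f_t(q_t)\,(\log f_t)''(q_t).
$$
The quantiles for rational $a$ are dense in $\mathbb R$, so every $f_t$ is log-concave. Letting $t\to0$ shows that $Z$ is log-concave. This contradiction proves the claim.

Now take a cubic graph and create a campaign for each vertex. For each edge, create a product with $\omega=1$ and the level $a$ from the claim. Its two endpoint campaigns have coefficient $1/K$. It also has $k$ private campaigns with coefficient $1/K$ and, if $b>0$, one with coefficient $b$.

Give each private campaign a margin above $(b+1)\mathbb E|\xi_0-\mathbb E\xi_0|$. Switching it on then never lowers $V$, so we may assume that all private campaigns run. The edge $\{i,j\}$ then costs
$$
\phi(k)+\delta_1(y_i+y_j)+\delta_2y_iy_j,\qquad\delta_1=\phi(k+1)-\phi(k).
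$$
In particular, $V$ is not supermodular. Give the vertex campaigns a common margin $3\delta_1+\delta_0$ with $0<\delta_0<\delta_2$. If $U$ is the set of selected vertices and $e(U)$ is the number of edges inside it, then
$$
V=\text{const}+\delta_0|U|-\delta_2\,e(U).
$$
Removing an endpoint of an edge inside $U$ raises $V$. A solution with error $cN$ therefore yields an independent set within $cN/\delta_0$ of the maximum size.

The number $N$ is at most a constant times the number of vertices, and a maximum independent set contains at least a quarter of the vertices. Approximating it within some fixed factor is NP-hard on cubic graphs (Alimonti and Kann 2000). The result follows for small $c$. All parameters of the construction depend only on $(\mu,\nu)$. ∎

### EC.1.3 Proof of Proposition 2

Let $\eta(z)=z\log z-z+1\ge0$ and $\operatorname{Ent}(r)=\mathbb E\eta(r)$. Let $\mathcal R(X)$ be the convex set of nondecreasing functions $r=r(X)$ with $0\le r\le1/a$ and $\mathbb Er=1$.

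For any real $\lambda$, the function $z\mapsto(X-\lambda)z-t\eta(z)$ is maximized over $[0,1/a]$ at $r_\lambda=\min\{1/a,e^{(X-\lambda)/t}\}$. Its maximum is $t(r_\lambda-1)+(X-\lambda-tL)^+/a$. Hence every $r\in\mathcal R(X)$ satisfies
$$
a\{\operatorname{Cov}(X,r)-t\operatorname{Ent}(r)\}\le a(\lambda-\mathbb EX)+at(\mathbb Er_\lambda-1)+\mathbb E(X-\lambda-tL)^+.\tag{EC.1}
$$
Equality holds when $\lambda$ solves (2) and $r=r_\lambda$. Thus
$$
\psi(X,t)=a\max_{r\in\mathcal R(X)}\{\operatorname{Cov}(X,r)-t\operatorname{Ent}(r)\}.\tag{EC.2}
$$

**Part (i).** By (EC.2), $\psi$ is nonincreasing in $t$. Taking $r=1$ gives $\psi\ge0$, and (1) gives $\psi\le\rho_a(X)$. So $g_a$ is nondecreasing.

Write $\psi_j(t)=\psi(X_j,t)$. For sets $A,B$ and $s\le t$,
$$
\sum_{j\in A\cap B}\psi_j(s)+\sum_{j\in A\cup B}\psi_j(t)\le\sum_{j\in A}\psi_j(s)+\sum_{j\in B}\psi_j(t).
$$
If $s>t$, exchange the roles of $A$ and $B$. Adding $aL(s+t)$ and taking infima gives $g_a(A\cap B)+g_a(A\cup B)\le g_a(A)+g_a(B)$.

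**Part (ii).** Let $\lambda_j=\lambda(X_j,t)$, let $r_j$ be the corresponding maximizer, and put $E_j=(X_j-\lambda_j-tL)^+$. Then $X_j-\lambda_j=t\log r_j+E_j$. With $P=\prod_{j\in A}r_j$,
$$
W_A-x_A(t)=t\big(1+\log(aP)\big)+\sum_{j\in A}E_j\le taP+\sum_{j\in A}E_j.
$$
The right side is nonnegative, and $\mathbb EP=1$ by independence. Hence $\mathbb E(W_A-x_A(t))^+\le at+\sum_{j\in A}\mathbb EE_j$. Adding $a(x_A(t)-\mathbb EW_A)$ gives the claim. ∎

### EC.1.4 Proof of Theorem 2

Fix $A$, let all indices $j$ range over $A$, and write $W=W_A$ and $\kappa=\kappa_a(W)$. By (EC.2) and Lagrangian duality,
$$
\frac{g_a(A)}a=\sup\Big\{\sum_j\operatorname{Cov}(X_j,r_j):\ r_j\in\mathcal R(X_j),\ \sum_j\operatorname{Ent}(r_j)\le L\Big\}.\tag{EC.3}
$$
Duality applies because the objective is linear, the single constraint is convex, and $r_j\equiv1$ is strictly feasible.

Fix a feasible family $(r_j)$ and let $G$ be its objective value. We bound $G$ in terms of $\kappa$ by building test variables for (1). We repeatedly use the fact that $X_j$ has nonnegative covariance with any bounded nondecreasing function of $X_j$.

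**Lemma EC.1.**

*(a) If $0\le R\le M$, $M\ge1/a$ and $\mathbb ER\le1$, then*
$$
\operatorname{Cov}(W,R)\le\frac{a(M-\mathbb ER)}{1-a}\,\kappa.
$$

*(b) Let $v_j=v_j(X_j)\in[0,1/a]$ be nondecreasing. Then $R=a^{-1}\big[1-\prod_j(1-av_j)\big]$ satisfies $0\le R\le1/a$, $\mathbb ER\le\sum_j\mathbb Ev_j$ and*
$$
\operatorname{Cov}(W,R)\ge(1-a\mathbb ER)\sum_j\operatorname{Cov}(X_j,v_j).
$$

*(c) Let $u_j=u_j(X_j)\in[0,\bar u]$ be nondecreasing, with $\mathbb Eu_j=1$ and $\sum_j\operatorname{Ent}(u_j)\le H$. For $b>0$, the variable $R=\min\{\prod_ju_j,\ \bar ue^{b+1}\}$ satisfies $\mathbb ER\le1$ and*
$$
\operatorname{Cov}(W,R)\ge(1-H/b)\sum_j\operatorname{Cov}(X_j,u_j).
$$

*(d) Let $\theta\ge1$, $v_j=(r_j-\theta)^+$ and $u_j=\min\{r_j,\theta\}+\mathbb Ev_j$. Then $\mathbb Eu_j=1$, $0\le u_j\le\theta+1$ and*
$$
\operatorname{Ent}(u_j)+(\log\theta)\,\mathbb Ev_j\le\operatorname{Ent}(r_j).
$$

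*Proof.* (a) Put $c=(1-a)/(a(M-\mathbb ER))$. Since $\mathbb ER\le aM$, we have $c\,\mathbb ER\le1$. So $1+c(R-\mathbb ER)$ is feasible in (1).

(b) The two bounds on $R$ follow from $0\le av_j\le1$. By independence,
$$
\operatorname{Cov}(X_j,R)=\operatorname{Cov}(X_j,v_j)\prod_{i\ne j}(1-a\mathbb Ev_i).
$$
The product is at least $\prod_i(1-a\mathbb Ev_i)=1-a\mathbb ER$.

(c) Let $P_j=\prod_{i\ne j}u_i$. Then $\mathbb EP_j=1$ and $\operatorname{Ent}(P_j)=\sum_{i\ne j}\operatorname{Ent}(u_i)\le H$. Since $\eta(z)\ge bz$ for $z\ge e^{b+1}$,
$$
\mathbb E[P_j;\ P_j\le e^{b+1}]\ge1-H/b.
$$
Condition on all variables except $X_j$. If $P_j\le e^{b+1}$, then $R=P_ju_j$. Otherwise $R$ is still nondecreasing in $X_j$. Hence $\operatorname{Cov}(X_j,R)\ge(1-H/b)\operatorname{Cov}(X_j,u_j)$.

(d) The mean and range of $u_j$ follow from $\mathbb Er_j=1$. Put $z=\min\{r_j,\theta\}$. Since $\eta'=\log$, we have $\eta(r_j)\ge\eta(z)+v_j\log\theta$. For $0<c\le\mathbb Ev_j$, Jensen's inequality gives
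$$
\frac{d}{dc}\,\mathbb E\eta(z+c)=\mathbb E\log(z+c)\le\log(\mathbb Ez+c)\le0.
$$
Thus $\operatorname{Ent}(u_j)\le\mathbb E\eta(z)$. ∎

For the split in (d), we have $G=G_u+G_v$, where
$$
G_u=\sum_j\operatorname{Cov}(X_j,u_j),\qquad G_v=\sum_j\operatorname{Cov}(X_j,v_j).
$$

**Part (i).** Take $\theta=e^{L/2}\ge\sqrt2$. By (d), $\sum_j\mathbb Ev_j\le2$. Apply (b) to the functions $v_j/2$, and then (a) with $M=1/a$. The factors $1-a\mathbb ER$ cancel, giving $G_v\le2\kappa/(1-a)$.

The functions $1+(u_j-1)/4$ are at most $1+\theta/4\le\theta$. By convexity of $\eta$, their total entropy is at most $L/4$. Part (c) with $\bar u=\theta$ and $b=L/2$ gives $R\le e/a$ with $\operatorname{Cov}(W,R)\ge G_u/8$. By (a), $G_u\le8e\kappa/(1-a)$. Since $2+8e<24$, part (i) follows.

**Part (ii).** We need a fact about the multiple-choice knapsack problem. It rests on the familiar structure of the linear relaxation (Sinha and Zoltners 1979).

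**Lemma EC.2.** *Items $(k,i)$ have values $\pi_{ki}\ge0$ and sizes $s_{ki}\in[0,c]$. A selection contains at most one item from each class $k$. Suppose that every selection of total size at most $c$ has value at most $\pi^*$. If $z\ge0$, $\sum_iz_{ki}\le1$ for each $k$, and $\sum z_{ki}s_{ki}\le\varphi c$, then*
$$
\sum z_{ki}\pi_{ki}\le\max\{1+\varphi,\ 2\varphi\}\,\pi^*.
$$

*Proof.* First let $\varphi\le1$. The feasible region for $z$ is a product of simplices cut by one half-space, so the maximum is attained on an edge of the product. It has the form $(1-\vartheta)I_0+\vartheta I_1$, where the selections $I_0$ and $I_1$ differ in one class and $I_0$ has size at most $\varphi c$.

If $I_1$ has size at most $c$, the value is at most $\pi^*$. Otherwise the size constraint forces $\vartheta\le\varphi$. The value of $I_1$ exceeds that of $I_0$ by at most the value of one item, which is at most $\pi^*$. This gives the bound $(1+\varphi)\pi^*$.

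For $\varphi>1$, apply the case $\varphi=1$ to $z/\varphi$. ∎

Let $L$ be large and put $\delta=(\log L/L)^{1/3}$. All $O(\cdot)$ constants in this part are absolute. Split the $r_j$ at $\theta=e^{(1-4\delta)L}$ and put $\zeta=(1-4\delta)\sum_j\mathbb Ev_j$. By Lemma EC.1(d),
$$
0\le\zeta\le1,\qquad\sum_j\operatorname{Ent}(u_j)\le(1-\zeta)L.\tag{EC.4}
$$
Let $a'=e^{-(1-\delta)L}$ and $\kappa'=\kappa_{a'}(W)$. By (1), $0\le\kappa'\le\kappa$.

*Step 1: the rare part.* Let $R_1$ be given by Lemma EC.1(b) for the functions $(1-4\delta)v_j$. Let $R'$ attain $\kappa'$ in (1). The variable $R_1+(1-\zeta)R'$ has mean at most 1 and is bounded by $(1+e^{-\delta L})/a$. Lemma EC.1(a) gives
$$
(1-a)(1-4\delta)G_v+(1-\zeta)\kappa'\le\frac{1+e^{-\delta L}}{1-a}\,\kappa.
$$
Therefore
$$
G_v+(1-\zeta)\kappa'\le(1+O(\delta))\,\kappa.\tag{EC.5}
$$

*Step 2: merging sources into blocks.* The entropy of a block of indices is the sum of $\operatorname{Ent}(u_j)$ over the block. Start from singletons, and merge two blocks whenever their combined entropy is at most $\delta^2L$. At the end, at most one block has entropy $\delta^2L/2$ or less. By (EC.4), there are $K\le1+2/\delta^2$ blocks.

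For block $k$, let $H_k$ be its entropy and let $W_k$ be the sum of its variables $X_j-\mathbb EX_j$. Define
$$
R_k=\min\Big\{\prod_{j\in\text{block }k}u_j,\ (\theta+1)e^{\delta L+1}\Big\}.
$$
For a singleton, $R_k=u_j$. Every other block has $H_k\le\delta^2L$, so Lemma EC.1(c) applies with $b=\delta L$. Hence
$$
\sum_k\mathbb E[W_kR_k]\ge(1-\delta)G_u.\tag{EC.6}
$$
The function $z(\log z)^+$ is nondecreasing and at most $z\log z+1$. So we also have
$$
\mathbb ER_k\le1,\qquad R_k\le2e\cdot e^{(1-3\delta)L},\qquad\mathbb E[R_k(\log R_k)^+]\le H_k+1.
$$

*Step 3: a knapsack problem.* Let $A_{ki}$ be the event $\{\lceil(\log R_k)^+\rceil=i\}$. Only levels $0\le i\le(1-3\delta)L+3\le L$ occur. Put $z_{ki}=\mathbb E[R_k;A_{ki}]$, so that $\sum_iz_{ki}\le1$. Whenever $z_{ki}>0$, create an item with
$$
f_{ki}=\frac{R_k\mathbf 1_{A_{ki}}}{z_{ki}},\qquad\pi_{ki}=\mathbb E[W_kf_{ki}],\qquad s_{ki}=i+\log\frac1{z_{ki}}.
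$$
Then $\mathbb Ef_{ki}=1$ and $0\le f_{ki}\le e^{s_{ki}}$. The sum $\sum z_{ki}\pi_{ki}$ is the left side of (EC.6).

For each block, $\sum_iiz_{ki}\le H_k+2$. Also $\sum_iz_{ki}\log(1/z_{ki})\le\log(L+2)$, since adding the missing mass gives a distribution on at most $L+2$ points. By (EC.4) and $K\log L=O(\delta L)$,
$$
\sum_{k,i}z_{ki}s_{ki}\le(1-\zeta+O(\delta))L.\tag{EC.7}
$$

Consider an item with $z_{ki}<e^{-\delta L}$. The variable $e^{\delta L}R_k\mathbf 1_{A_{ki}}$ has mean at most 1 and is bounded by $1/a$. Lemma EC.1(a) gives $z_{ki}\pi_{ki}\le2e^{-\delta L}\kappa$. There are at most $K(L+1)$ such items, so together they contribute at most $O(\delta)\kappa$. Discard them, and discard all items with $\pi_{ki}<0$.

Every remaining item has size at most $(1-2\delta)L+3\le c:=(1-\delta)L$. Take any selection of total size at most $c$. The product of its variables $f_{ki}$ has mean 1 and is bounded by $e^c=1/a'$. By independence of the blocks, its covariance with $W$ equals the value of the selection. By (1), that value is at most $\kappa'$.

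Lemma EC.2 now applies with $\pi^*=\kappa'$ and, by (EC.7), with $\varphi=1-\zeta+O(\delta)$. Together with (EC.6), it gives
$$
G_u\le(2-\zeta)\kappa'+O(\delta)\kappa.
$$
Adding (EC.5), we obtain
$$
G\le\kappa+\kappa'+O(\delta)\kappa\le(2+O(\delta))\kappa.
$$
By (EC.3), this proves part (ii).

**Part (iii).** Fix an integer $K$ and let $a=q^K$. Let $X_0$ be Bernoulli with mean $a$, and let $X_1,\dots,X_K$ be Bernoulli with mean $q$. For $0\le k\le K$, as $q\to0$,
$$
\kappa_a(X_0+X_1+\dots+X_k)=\max\{1,k\}+O(q),\tag{EC.8}
$$
where the constant depends on $K$. For the lower bound, the sum reaches $\max\{1,k\}$ with probability at least $a$, and its mean is $O(q)$. For the upper bound, stock $\max\{1,k\}$. The sum exceeds this level by at most 1, with probability at most $aq$.

A submodular $f$ satisfies
$$
\sum_{j=1}^Kf(\{0,j\})\ge f(\{0,1,\dots,K\})+(K-1)f(\{0\}).
$$
If $f$ lies between $\rho_a$ and $\Gamma\rho_a$, then (EC.8) gives $K\Gamma\ge2K-1-O(q)$. This fails when $1/K<2-\Gamma$ and $a$ is small. ∎

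### EC.1.5 Proofs of Theorem 3 and Corollary 1

**Theorem 3.** After changing signs where needed, every $a_n\le1/2$. Let $L_n=\log(1/a_n)$, and let $\psi_{nj}(t)$ denote $\psi(X_{nj},t)$ at level $a_n$.

For product $n$, take a geometric grid $t_{n1}<\dots<t_{nI_n}$ with ratio $1+\epsilon$. It starts where $\omega_na_nL_nt=\epsilon/(2N)$. It stops as soon as $a_nL_nt\ge\sum_j\mathbb E|X_{nj}-\mathbb EX_{nj}|$, and so it has polynomially many points.

By Proposition 2(i), no $t$ beyond the grid improves on the limit $t\to0$ in (3). Rounding $t$ up to the grid does not increase any $\psi_{nj}$. Hence the grid minimum is at most $(1+\epsilon)g_{a_n}+\epsilon/(2N\omega_n)$.

We minimize
$$
-w^\top y+\sum_n\omega_n\Big[a_nL_nt_n+\psi_{n0}(t_n)+\sum_my_m\psi_{nm}(t_n)\Big]\tag{EC.9}
$$
over $y$ and over grid values $t_n$. Encode $t_n$ by the binary variables $z_{ni}=\mathbf 1\{t_n\ge t_{ni}\}$ for $i\ge2$. Terms that involve $t_n$ alone are affine in $z$, and
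$$
y_m\psi_{nm}(t_n)=y_m\psi_{nm}(t_{nI_n})+\sum_{i=2}^{I_n}\big[\psi_{nm}(t_{n,i-1})-\psi_{nm}(t_{ni})\big]\,y_m(1-z_{ni}).
$$
The bracketed coefficients are nonnegative. The constraints $z_{n,i+1}\le z_{ni}$ become penalties $z_{n,i+1}(1-z_{ni})$ of infinite weight. Minimizing an affine function plus nonnegative multiples of terms $u(1-v)$ in binary variables is a minimum cut problem (Picard and Ratliff 1975).

Let $(\hat y,\hat t)$ be a minimizer, and choose $\hat x_n$ by Proposition 2(ii). Then $-J(\hat x,\hat y)$ is at most the minimum of (EC.9). By the grid bound and the definition of $\bar\Lambda$, this minimum is at most
$$
-w^\top y+(1+\epsilon)\bar\Lambda\,C(y)+\epsilon/2\qquad\text{for every }y.
$$

It remains to control numerical error. Bisection on $[\min X,\max X]$ finds $\lambda$ with $|\mathbb Er_\lambda-1|\le\zeta$ in time polynomial in the input length and $\log(1/\zeta)$. The right side of (EC.1) is convex in $\lambda$, with derivative $a(1-\mathbb Er_\lambda)$. So this $\lambda$ determines $\psi$ to within $\zeta(t+\max X-\min X)$. The proof of Proposition 2(ii) still applies, now with $\mathbb EP\le(1+\zeta)^{N+1}$. With $\zeta$ exponentially small and the capacities rounded to nonnegative rationals, the added error is at most $\epsilon/2$. ∎

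**Corollary 1.** The loss $\ell_a(x,\cdot)$ is 1-Lipschitz, and $\Delta$ is subadditive over independent sums. Hence $|J-\hat J|\le\mathcal E$ for every plan, where $\hat J$ is the fitted profit. For the same reason, $w^\top y-\Gamma C(y)$ differs from its fitted version by at most $\Gamma\mathcal E$. Combine these two bounds with Theorem 3. ∎

### EC.1.6 Proof of Theorem 4

We use the hardness of Label Cover (Arora et al. 1998; Raz 1998; see Feige 1998 for the regular form). An instance consists of a biregular bipartite graph on $\mathcal U\cup\mathcal V$, label sets $\Sigma_{\mathcal U}$ and $\Sigma_{\mathcal V}$, and a map $\sigma_{uv}:\Sigma_{\mathcal V}\to\Sigma_{\mathcal U}$ for each edge. A labeling satisfies the edge $uv$ if $\sigma_{uv}$ sends the label of $v$ to the label of $u$.

For every $\gamma>0$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\gamma$ of the edges. The degrees and label sets have sizes bounded in terms of $\gamma$.

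Take a rational $\delta\in(0,\epsilon/8]$ and $\gamma<\delta^3/4$. Let $K=|\Sigma_{\mathcal V}|$, and let $q$ be a small rational constant.

**Construction.** For each $v\in\mathcal V$ and $l\in\Sigma_{\mathcal V}$, create a campaign $(v,l)$ with margin $1/|\mathcal V|$ and Bernoulli clicks of mean $q$. Create two kinds of products.

- For each $v\in\mathcal V$, one product has $a=q^K$ and $\omega=1/(q^K|\mathcal V|)$. Its baseline is Bernoulli with mean $q^K$, and the $K$ campaigns $(v,l)$ feed it with coefficient 1.
- For each $u\in\mathcal U$ and $i\in\Sigma_{\mathcal U}$, one product has $a=q$ and $\omega=\delta/(q|\mathcal U|)$. Its baseline is zero, and the campaigns $(v,l)$ with $v$ adjacent to $u$ and $\sigma_{uv}(l)=i$ feed it with coefficient 1.

Given $y$, let $k_v$ count the active campaigns at $v$. Let $\mathcal L_u$ be the set of labels $i$ for which some active campaign feeds the product $(u,i)$.

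Equation (EC.8) gives the cost of the first kind of product. For the second kind, a sum $W$ of $k\ge1$ clicks has $\mathbb P(W\ge1)\ge q$ and $\mathbb E(W-1)^+\le k^2q^2$. Since $k$ is bounded, $\kappa_q(W)=1+O(q)$. Therefore, uniformly in $y$,
$$
C(y)=\frac1{|\mathcal V|}\sum_v\max\{1,k_v\}+\frac{\delta}{|\mathcal U|}\sum_u|\mathcal L_u|+O(q),
$$
where the constant depends only on $\delta$. Choose $q\le a_0$ so small that the error is at most $\delta$. Since $w^\top y=\sum_vk_v/|\mathcal V|$,
$$
-V(y)\ge\frac{|\{v:k_v=0\}|}{|\mathcal V|}+\frac\delta{|\mathcal U|}\sum_u|\mathcal L_u|-\delta.\tag{EC.10}
$$

**Satisfiable instances.** Activate the campaigns of a satisfying labeling. Then every $k_v=1$ and every $|\mathcal L_u|=1$, so $w^\top y=1$ and $C(y)\le1+2\delta$. Any $(2-\epsilon)$-approximate plan with tolerance zero has
$$
V(\hat y)\ge1-(2-\epsilon)(1+2\delta)\ge-1+\epsilon/2.
$$

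**Instances of value at most $\gamma$.** We show that $V(y)\le-1+2\delta$ for every $y$. Otherwise (EC.10) implies that more than a fraction $\delta$ of the vertices $v$ have $k_v\ge1$. It also implies that the average of $|\mathcal L_u|$ is below $1/\delta$.

By regularity and Markov's inequality, at least a fraction $\delta/2$ of the edges $uv$ then have both $k_v\ge1$ and $|\mathcal L_u|\le2/\delta^2$. Give each $v$ with $k_v\ge1$ one of its active labels. Give each $u$ with $\mathcal L_u\ne\emptyset$ a uniformly random label from $\mathcal L_u$. Each such edge is satisfied with probability at least $\delta^2/2$. The expected satisfied fraction is at least $\delta^3/4>\gamma$, which is a contradiction.

Thus $V(\hat y)\ge-1+\epsilon/2$ in the first case, and $V(\hat y)\le-1+\epsilon/4$ in the second. Each product is fed by boundedly many campaigns, so $V(\hat y)$ can be computed exactly in polynomial time. A $(2-\epsilon)$-approximate plan therefore decides the Label Cover instance. ∎
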